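\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definitn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remrk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ld}{\log\det}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\The}{\boldsymbol{\Theta}}
\newcommand{\cB}{\mathcal{B}}
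\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{High-SNR Tradeoff between Training and Feedback in FDD Massive MIMO with Many Users Sharing a Sparse Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed compressive channel estimation, an $M$-antenna base station sends $T$ pilots and recovers the $s$-sparse channels of $K$ users jointly from their reports. We ask how many feedback bits this takes. We use the on-grid Gaussian model of Rao and Lau with uniformly random supports, open-loop pilots and one round of feedback. The results are asymptotic: $\log M\ll s\ll M$, $T/s$ tends to a constant above one, and the received SNR is a fixed power of $M/s$. For users with a fully common support, we prove a lower bound on the feedback that holds for all pilot matrices and all encoders. Under an explicit SNR condition, it matches the cost of a scheme with power-layered pilots and scalar quantization as $K\to\infty$, with the product of $K$ and the SNR exponent fixed. In this limit, vanishing estimation error costs $T\log\frac{T}{T-s}\log\frac Ms$ nats in total, whereas users who knew their channels would need only $s\log\frac Ms$. For i.i.d.\ Gaussian pilots, we find the first-order minimum feedback for every fixed $K$ and every degree of support sharing, except at two threshold pilot lengths. The converses rest on an entropy inequality, derived from the Calabi--Yau theorem, that compares an arbitrary encoder with a locally linear one. Decoding complexity is not restricted.
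\end{abstract}

\section{Introduction}

A frequency-division duplex (FDD) base station (BS) pays twice for channel state information at the transmitter (CSIT): with downlink pilots and with uplink feedback. Compressive sensing reduces both costs when each user is reached through only $s$ of the $M$ angular directions. Rao and Lau \cite{RL} noted that nearby users share many of these directions, and proposed an architecture that profits from this. The BS broadcasts $T$ pilots, each user returns its observations without trying to estimate its own channel, and the BS recovers all channels together. The pilots can then be shorter than any single user would need.

The feedback in \cite{RL} is unquantized, so both overheads are measured by $T$. Once feedback is counted in bits, the two overheads pull in opposite directions, because shorter observations must be described more precisely. This raises two questions about the architecture.

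\begin{itemize}
\item \textbf{How much feedback does a given pilot length require?} Measurement bounds for jointly sparse signals \cite{Baron,JR,RMT} assume unquantized observations. The lower bound of \cite{SCS} for distributed quantization is the larger of an oracle estimation error and a rate-distortion term that pays once for the support. The bound of \cite{LCJK} reveals the support to the encoder, and the FDD bounds of \cite{KSYC} concern Gaussian channels with known covariance. None of these bounds charges for the encoders' ignorance of the support.

\item \textbf{Can the users do better than forwarding their observations?} Quantized compressive measurements are known to be an inefficient description of a sparse signal \cite{GFR}, and their operational performance in distributed systems is analyzed in \cite{CRM}. It is therefore natural to look for better encoders. In relay networks, compress-and-forward can be proved optimal for relays that do not know the codebook \cite{SSSK,AZCS}, and knowing an i.i.d.\ codebook of rate above capacity does not help lossless compression \cite{WX}. Here the compression is lossy, the users know the pilots, and the pilots may have any structure.
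\end{itemize}

In this paper, we answer both questions to first order for open-loop pilots, one round of feedback and uniformly random supports, under the high-SNR scaling of Assumption \ref{as}. Our main result, Theorem \ref{thm:all}, concerns users with a fully common support. It gives the optimal tradeoff between pilot length, feedback and accuracy over \emph{all} pilots and encoders. It needs an explicit SNR condition, and it has a gap that vanishes when $K\to\infty$ with the product of $K$ and the SNR exponent fixed. If only vanishing error is required, the total feedback in this limit is
\begin{equation}\label{eq:headline}
T\,\log\frac{T}{T-s}\,\log\frac Ms\quad\text{nats}.
\end{equation}
This exceeds the entropy $s\log(M/s)$ of the support by a factor that is unbounded as $T/s\to1$. It is attained when the users simply round their observations and the BS gives the directions unequal powers. Theorem \ref{thm:gauss} treats i.i.d.\ Gaussian pilots, for every fixed $K$ and for partially common supports. As long as the BS can decode and a single user cannot, the penalty factor for vanishing error is $T/(T-s)$. Thus, in these regimes, forwarding the observations as proposed in \cite{RL} is optimal, while i.i.d.\ Gaussian pilots are not. To our knowledge, these are the first converses for this model to show that joint recovery from short pilots forces extra feedback.

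The main tool is Theorem \ref{thm:lin}, which uses Yau's solution of the complex Monge--Amp\`ere equation \cite{Yau} to attach a local precision matrix to an arbitrary quantizer. It is related to the multilinear Kakeya inequality \cite{Guth}. Optimal transport was recently used to prove endpoint inequalities of that kind in \cite{OTK} and, as reported there, independently by Brazitikos and Carbery. We also adapt four known ideas: power allocation from sparse superposition codes \cite{JB}, conditioning on a few extra observations to stabilize a posterior \cite{Mon}, radial isotropic position \cite{Forster}, and the all-or-nothing phenomenon \cite{RXZ}.

Section II gives the model, Section III the scheme, and Section IV the tradeoff, which Section V evaluates numerically. The theorems are proved in the Appendix.

\textit{Notations}: Logarithms are natural, and $[M]=\{1,\dots,M\}$. The matrices $\bA_\Lambda$ and $\bA^\Lambda$ consist of the columns and the rows of $\bA$ indexed by $\Lambda$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\by\|_{\bR}^2=\by^H\bR\by$, and $\preceq$ for the semidefinite order. Discrete entropy is $\Ent$ and mutual information is $I$. For a vector in $\C^n$, $h$ is the differential entropy \emph{minus} $n\log(\pi e)$, so that $h=\ld\Sig$ for $\mathcal{CN}(0,\Sig)$.

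\section{System Model}

\subsection{Multi-user Massive MIMO System}

The BS has $M$ antennas, and each of the $K$ users has $N$. In the angular domain, user $i$ observes
\begin{equation}\label{eq:model}
\bY_i=\bX\bH_i+\bZ_i\in\C^{T\times N}.
\end{equation}
Here $\bH_i\in\C^{M\times N}$ is its channel, and the noise entries are i.i.d.\ $\mathcal{CN}(0,1)$. The pilot matrix $\bX\in\C^{T\times M}$ is independent of the channels and the noise, is known to everyone, and satisfies $\E\|\bX\|_F^2\le PT$.

\subsection{Joint Channel Sparsity Model}

We use the model of \cite{RL} with a uniform prior on the supports.

\begin{definitn}[Jointly Sparse Channels]
A \emph{profile} is a tuple $\cP=(\Omega_c,\Omega_1,\dots,\Omega_K)$ with $\Omega_c\subseteq\Omega_i\subseteq[M]$, $|\Omega_c|=s_c$ and $|\Omega_i|=s$. The true profile is uniformly distributed. Given $\cP$, the entries of $\bH_1^{\Omega_1},\dots,\bH_K^{\Omega_K}$ are i.i.d.\ $\mathcal{CN}(0,1)$, and all other rows are zero.
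\end{definitn}

The average received SNR at full power is $\rho=sP/M$. Put
\[
L=\log(M/s),\qquad \ell=\log\rho,\qquad n=NT.
\]

\begin{assumption}[Scaling]\label{as}
The numbers $N$ and $K$ are fixed. As $M\to\infty$,
\[
\frac Ms\to\infty,\quad \frac{s}{\log M}\to\infty,\quad \frac{s_c}{s}\to c\in[0,1],\quad \frac Ts\to\tau\in(1,\infty),\quad \frac{\ell}{L}\to\alpha\in(0,\infty).
\]
\end{assumption}

Assumption \ref{as} is in force throughout. Define
\[
\theta=1-c+\frac cK,\qquad \kappa=\frac{\theta}{N\alpha}.
\]
The profile has entropy $(1+o(1))K\theta sL$. Thus $\kappa$ is the support entropy per user in units of $Ns\ell$.

\subsection{Distributed Feedback with Finitely Many Bits}

User $i$ sends a message $W_i$, which is any measurable function of $(\bX,\bY_i)$ taking values in a fixed set of size at most $e^B$. The BS computes estimates $\hat\bH_1,\dots,\hat\bH_K$ from $\bX$ and $W=(W_1,\dots,W_K)$. Shared randomness independent of the channels and the noise is allowed. The normalized mean squared error is
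\[
\mathrm{NMSE}=\max_i\frac{\E\|\bH_i-\hat\bH_i\|_F^2}{Ns}.
\]

\begin{problem}[Minimum Feedback]
Fix an accuracy exponent $d\in[0,1)$. Call $b$ achievable if some sequence of schemes has
\[
B\le(b+o(1))Ns\ell,\qquad \mathrm{NMSE}\to0,\qquad \mathrm{NMSE}\le\rho^{-d+o(1)}.
\]
Find the infimum $b^\star$ of the achievable $b$. Find also the infimum $b^\star_{\rm G}$ when $\bX$ must have i.i.d.\ $\mathcal{CN}(0,P/M)$ entries.
\end{problem}

The supports and the gains both have to be described, which gives the source coding bound $b^\star\ge\kappa+d$ (Lemma \ref{lem:basic}). This bound does not depend on $\tau$.

\section{Layered Training and Feedback Design}

The following scheme has as parameters weights $w_1,\dots,w_q>0$ with sum one, levels $1\ge a_1>\dots>a_q>a_{q+1}=0$, and a tolerance $\eta>0$. Let $z_g=w_1+\dots+w_g$. Split $[M]$ into groups $\cG_1,\dots,\cG_q$ of sizes $(w_g+o(1))M$. Call a profile \emph{regular} if, for all $g$ and $i$, the sets $\Omega_c$, $\Omega_i$ and $\bigcup_j\Omega_j$ meet $\cG_g$ in $cw_gs$, $w_gs$ and $K\theta w_gs$ elements respectively, each up to an error of $\eta s$.

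\emph{Algorithm 1 (Layered Pilots with Scalar Quantization)}
\begin{itemize}
\item \textbf{Step 1} \emph{(Training)}: Send $\bX=\bG\The$. The matrix $\bG$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries, and $\The$ is diagonal with entries $(\rho^{a_g}/s)^{1/2}$ on $\cG_g$.
\item \textbf{Step 2} \emph{(Feedback)}: User $i$ rounds the real and imaginary parts of $\bY_i$ to integers, obtaining $\tilde\bY_i$. It sends the index of $\tilde\bY_i$ among such matrices of squared Frobenius norm at most $sL^2\rho^{a_1}$. On overflow it sends the index of the zero matrix.
\item \textbf{Step 3} \emph{(Joint Recovery)}: The BS outputs any matrices supported on a regular profile that satisfy $\|\hat\bH_i\|_F^2\le2Ns$ and $\|\tilde\bY_i-\bX\hat\bH_i\|_F^2\le5n$ for all $i$. If there are none, it outputs zero.
\end{itemize}

\begin{thm}[Performance of Algorithm 1]\label{thm:alg}
Suppose that
\begin{equation}\label{eq:cond}
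(\tau-z_g)(a_g-a_{g+1})>\kappa w_g,\qquad g=1,\dots,q.
\end{equation}
For every $d'<a_q$ and every sufficiently small $\eta$, Algorithm 1 has $B\le(\tau a_1+o(1))Ns\ell$ and $\mathrm{NMSE}\le\rho^{-d'}$ for large $M$.
\end{thm}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{remrk}[Interpretation of Theorem \ref{thm:alg}]
Between the power levels $\rho^{a_{g+1}}$ and $\rho^{a_g}$, only the first $g$ groups are visible. Their unknown gains occupy $z_gs$ dimensions, and the other $T-z_gs$ dimensions can be used to locate group $g$. The strong groups are therefore cheap to locate. Step 3 is an exhaustive search, and we make no claim about efficient decoding.
\end{remrk}

\section{The Tradeoff between Training and Feedback}

\subsection{Arbitrary Pilots}

Define
\begin{equation}\label{eq:phi}
\varphi(\tau,\kappa,d)=
\begin{cases}
\tau d+\tau\kappa\log\dfrac{\tau\kappa}{(\tau-1)(\kappa+d)},&(\tau-1)d<\kappa,\\[2mm]
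\kappa+d,&(\tau-1)d\ge\kappa.
\end{cases}
\end{equation}

\begin{thm}[Minimum Feedback over All Pilots]\label{thm:all}
Let $\varphi=\varphi(\tau,\kappa,d)$.

(a) If $\varphi<\tau$, then $b^\star\le\varphi$, for every $c$.

(b) If the support is fully common ($s_c=s$), then
\begin{equation}\label{eq:lower}
b^\star\ge\varphi-\frac{\tau(\kappa+3\tau)}{(\tau-1)K^{1/3}}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

The condition $\varphi<\tau$ is the SNR condition mentioned earlier. It says that the quantizer need not resolve the observations below the noise level.

\begin{cor}[Many Users]\label{cor}
Let $s_c=s$. Fix $\tau,\kappa,d$ with $\varphi<\tau$, and let $\alpha=1/(NK\kappa)$. Then
\[
\lim_{K\to\infty}b^\star=\varphi(\tau,\kappa,d).
\]
This limit equals the source coding bound $\kappa+d$ if and only if $(\tau-1)d\ge\kappa$.
\end{cor}
\begin{IEEEproof}
The limit follows from Theorem \ref{thm:all}. If $(\tau-1)d<\kappa$, the argument $p$ of the logarithm in \eqref{eq:phi} exceeds one. The inequality $\log p>1-1/p$ then gives $\varphi>\kappa+d$.
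\end{IEEEproof}

\begin{remrk}[Interpretation of Corollary \ref{cor}]
The limit $M\to\infty$ is taken first. Keeping $\kappa$ fixed as $K$ grows means that one user's observation carries a fraction $O(1/K)$ of the support entropy, so joint recovery is essential. For $d=0$, the total feedback $K\varphi Ns\ell$ is asymptotic to \eqref{eq:headline}. In that case no finite $\tau$ reaches the source coding bound.
\end{remrk}

\subsection{Gaussian Pilots and Partially Common Supports}

\begin{thm}[Minimum Feedback for Gaussian Pilots]\label{thm:gauss}
For every fixed $N$ and $K$ and every $c\in[0,1]$,
\[
b^\star_{\rm G}=
\begin{cases}
\infty,&\tau-1<\kappa,\\
\max\Big\{\kappa+d,\ \dfrac{\kappa\tau}{\tau-1}\Big\},&\kappa<\tau-1<\kappa/\theta,\\
\kappa+d,&\tau-1>\kappa/\theta.
\end{cases}
\]
\end{thm}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\begin{remrk}[Interpretation of Theorem \ref{thm:gauss}]
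In the middle range the BS can decode and a single user cannot. The proof shows that every encoder then spends a fraction at least $s/T$ of its output entropy on the gains, to first order, whether or not the BS needs them so precisely. Rounding, which makes no use of $\bX$, is optimal throughout this range. If $d<\theta<1$, the feedback drops discontinuously from $\kappa+\theta$ to $\kappa+d$ at the pilot length where a user becomes able to decode alone.
\end{remrk}

\subsection{Local Linearization of an Arbitrary Encoder}

For linear observations in Gaussian noise, entropies are log-determinants and precision matrices add. The next theorem gives a one-sided version of this rule for any conditioning, at a cost of a constant per dimension. The precision matrix is allowed to depend on the point.

\begin{thm}[Local Precision Matrix]\label{thm:lin}
Let $\by\in\C^n$ have a finite second moment, and let $Q$ be a random variable with $h(\by|Q)$ finite. Suppose that each conditional density of $\by$ given $Q$ is bounded by a multiple of some Gaussian density. Then there is a positive definite matrix $\bA=\bA(Q,\by)$ with the following two properties. First,
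\begin{equation}\label{eq:linA}
h(\by|Q)\ge-\E\ld\bA-2n.
\end{equation}
Second, let $V$ be any random variable that determines $Q$. Let $\by_0$ and $\bR\succ0$ be functions of $V$ with $\E\|\by-\by_0\|_{\bR}^2\le5n$ and $\E|\ld\bR|<\infty$. Then
\begin{equation}\label{eq:linB}
h(\by|V)\le-\E\ld(\bA+\bR)+5n.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

In our applications, $Q$ contains a user's message and $V$ also contains the support. The matrix $\bA$ is computed without access to the support, so it cannot be aligned with the signal subspace.

\section{Numerical Results}

Table \ref{tab} evaluates the limiting formulas; it is not a simulation. It shows the ratio of the minimum feedback to the source coding bound for $s_c=s$, $d=0$, a fixed $\kappa<0.05$ and $K\to\infty$. As $\tau\to1$, the ratio grows like $1/(\tau-1)$ for Gaussian pilots and only logarithmically for optimal pilots.

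\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$\tau=T/s$&1.05&1.1&1.25&1.5&2&3\\ \hline
Gaussian pilots&21&11&5&3&2&1.5\\ \hline
Optimal pilots&3.20&2.64&2.01&1.65&1.39&1.22\\ \hline
\end{tabular}
\caption{Minimum feedback divided by the support entropy.}\label{tab}
\end{table}

\section{Conclusion}

Under the high-SNR scaling of Assumption \ref{as}, we found the tradeoff between open-loop training and one-round feedback in two settings: optimal pilots for many users with a fully common support, and Gaussian pilots for any fixed number of users with a partially common support. In both, users who cannot decode lose nothing to first order by forwarding rounded observations. The optimum over all pilots remains open for small $K$ and for partially common supports, as does the value of interactive feedback.

\appendix

We write w.o.p.\ for ``with probability at least $1-e^{-\epsilon_0s}$, for some constant $\epsilon_0>0$ and all large $M$.'' Implied constants may depend on the fixed parameters, but those in $O(\eta)$ do not depend on $\eta$. Since $\ell$ and $L$ are of the same order, $O(s\log L)=o(s\ell)$. We use two elementary facts.

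(F1) At most $e^{kL+s}$ subsets of $[M]$ have size at most $k$, and a random subset $\cB$ has $\Ent(\cB)\le L\,\E|\cB|+s$. Both follow from $\sum_{\cB}(s/M)^{|\cB|}\le e^s$.

(F2) A complex Gaussian vector $\mathbf g\in\C^k$ with any mean and with covariance at least $\sigma^2\bI$ satisfies $\Pr(\|\mathbf g\|^2\le tk\sigma^2)\le(et)^k$. This follows by multiplying the maximum of the density by the volume of the ball.

\subsection{Proof of Theorem \ref{thm:alg}}

\begin{lemma}\label{lem:gains}
For each $\eta>0$ there is $\mu>0$ such that the following holds w.o.p. Let $\emptyset\ne U\subseteq[K]$ and $\cR\subseteq\bigcup_i\Omega_i$ satisfy $|\cR\cap\Omega_i|\ge\eta s$ for all $i\in U$. Then the $|\cR|\times N|U|$ matrix $[\bH_i^{\cR}]_{i\in U}$ has smallest singular value at least $\sqrt{\mu s}$.
\end{lemma}
\begin{IEEEproof}
Fix the profile, $U$, $\cR$ and a unit vector $\bv$. The block of $\bv$ belonging to some user has squared norm at least $1/K$. Hence the image of $\bv$ has at least $\eta s$ independent Gaussian entries of variance at least $1/K$. By (F2), for small $\mu$ its squared norm is at most $4\mu s$ with probability at most $(4eK\mu/\eta)^{\eta s}\le2^{-(K+1)s}$. Take a union bound over $U$, over the at most $2^{Ks}$ sets $\cR$, and over a net of the unit sphere with mesh $(\mu/(2NK))^{1/2}$, which has constant size. W.o.p.\ all these matrices have squared norm at most $2NKs$, so the bound extends from the net to the sphere.
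\end{IEEEproof}

The pilots meet the power constraint because $a_1\le1$. A volume bound shows that Step 2 uses at most $\rho^{a_1n}L^{O(n)}$ indices, which gives the bound on $B$.

By Hoeffding's inequality for sampling without replacement, the true profile is regular w.o.p.; here two users share only $o(s)$ directions outside $\Omega_c$ on average. Also $\|\bH_i\|_F^2\le2Ns$ and $\|\bZ_i\|_F^2\le2n$ w.o.p. Fix channels and noise that satisfy these conditions and Lemma \ref{lem:gains}. Only $\bG$ remains random. Gaussian norm concentration and (F1) give, w.o.p.,
\begin{equation}\label{eq:norm}
\|\bG_\Lambda\|^2=O(sL)\quad\text{for all }|\Lambda|\le2s.
\end{equation}
On this event there is no overflow, and the true channels pass the test in Step 3. Hence the output satisfies
\begin{equation}\label{eq:resid}
\|\bX(\bH_i-\hat\bH_i)\|_F^2\le20n\quad\text{for all }i.
\end{equation}

\emph{1) Few directions are missed.} Consider a regular candidate profile with sets $\hat\Omega_i$. A direction is \emph{missed} if it lies in $\bigcup_i\Omega_i$ but not in $\bigcup_i\hat\Omega_i$, and \emph{false} in the opposite case. Let $\cR_g$ be the set of missed directions in $\cG_g$, and let $U_g=\{i:|\cR_g\cap\Omega_i|\ge\eta s\}$. Then
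\begin{equation}\label{eq:missed}
|\cR_g|\le(|U_g|\theta w_g+O(\eta))s.
\end{equation}
For $U_g=[K]$ this is regularity. Otherwise fewer than $\eta s$ common directions of $\cG_g$ are missed, and \eqref{eq:missed} follows from $1-c\le\theta$. Since both profiles are regular, the number of false directions in $\cG_g$ obeys the same bound.

Suppose that $g$ is the first index with $U_g\ne\emptyset$, and fix $U=U_g$. The restriction of the candidate to $\cG_{\le g}=\cG_1\cup\dots\cup\cG_g$ is specified by its false directions and $O(s)$ further bits. By (F1), there are at most
\begin{equation}\label{eq:count}
\exp\{(|U|\theta w_g+O(\eta))sL\}
\end{equation}
such restrictions. Let $\bP_i^\perp$ project onto the orthogonal complement of the columns of $\bX$ indexed by $\hat\Omega_i\cap\cG_{\le g}$. If the candidate is output, then \eqref{eq:resid}, together with \eqref{eq:norm} applied to the weaker groups, gives
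\begin{equation}\label{eq:test}
\sum_{i\in U}\big\|\bP_i^\perp\bX_{\cG_{\le g}}\bH_i^{\cG_{\le g}}\big\|_F^2=O(sL\rho^{a_{g+1}}).
\end{equation}
This event depends on the candidate only through its restriction. Condition on all columns outside $\cR_g$. This fixes the projections, and each has rank at least $T-z_gs-q\eta s$. By Lemma \ref{lem:gains}, the matrices $\bX_{\cG_{\le g}}\bH_i^{\cG_{\le g}}$, $i\in U$, are then jointly Gaussian with covariance at least $\mu\rho^{a_g}\bI$. By (F2), the event \eqref{eq:test} has probability at most
\[
\exp\{-|U|Ns\ell\,[(\tau-z_g)(a_g-a_{g+1})-O(\eta)]\}.
\]
We have $\theta L=(\kappa+o(1))N\ell$. By \eqref{eq:cond}, the product of this probability and \eqref{eq:count} is exponentially small in $s\ell$ when $\eta$ is small. Hence w.o.p.\ the output has $U_g=\emptyset$ for all $g$.

\emph{2) The gains are accurate.} The candidates with all $U_g$ empty form a family of size $e^{O(\eta)sL}$ that does not depend on $\bG$. For each of them, a column of $\The(\bH_i-\hat\bH_i)$ lies in a fixed subspace of dimension at most $s+1$. It is spanned by the coordinates in $\hat\Omega_i$ and the corresponding column of $\The\bH_i$.

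Fix $0<\epsilon<a_q-d'$. The unit sphere of this subspace has a net of mesh $\rho^{-\epsilon/2}/L$ and size $(O(L^2)\rho^\epsilon)^{s+1}$. If \eqref{eq:norm} holds and some unit vector has $\|\bG\bv\|^2\le T\rho^{-\epsilon}$, then some net point has $\|\bG\bv\|^2\le4T\rho^{-\epsilon}$. By (F2), this has probability at most $\rho^{-\epsilon(T-s-1)}L^{O(s)}$. For small $\eta$, a union bound over the family and \eqref{eq:resid} give, w.o.p.,
\[
\|\bH_i-\hat\bH_i\|_F^2\le20Ns\rho^{\epsilon-a_q}.
\]
The output is always bounded, and $\ell=o(s)$. By the Cauchy--Schwarz inequality, the exceptional events therefore contribute $o(1/\rho)$ to the NMSE. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lin}}

We use the following theorem of Yau \cite{Yau}. \emph{Let $\omega$ be a K\"ahler form on a compact connected complex manifold of dimension $n$, and let $\nu$ be a smooth positive volume form with $\int\nu=\int\omega^n$. Then some K\"ahler form $\omega'$ cohomologous to $\omega$ satisfies $(\omega')^n=\nu$.}

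View $\C^n$ as a chart of $\C\mathbb P^n$. For a real function $\psi$, let $\psi''=(\partial^2\psi/\partial\bar y_j\partial y_k)$ and $\omega_\psi=\frac{\sqrt{-1}}{2\pi}\partial\bar\partial\psi$. The form $\omega_\psi^n$ has Lebesgue density $n!\,\pi^{-n}\det\psi''$. The potential $\log(1+\|\by\|^2)$ gives the Fubini--Study form $\omega$, with $\int\omega^n=1$.

Given $Q$, the law of $\by$ has a bounded density with respect to $\omega^n$. Mollify this density and mix it with a small multiple of the constant density. By dominated convergence, this produces a smooth positive probability volume form $\nu_Q$ such that the relative entropy of the law of $\by$ with respect to $\nu_Q$ is less than one. We may choose $\nu_Q$ from a fixed countable uniformly dense family, so the choice is measurable.

Yau's theorem gives a K\"ahler form in the class of $\omega$, equal to $\omega_\psi$ on the chart, with $\omega_\psi^n=\nu_Q$. Define $\bA=n\psi''(\by)$. The density of $\nu_Q$ at $\by$ is $n!(\pi n)^{-n}\det\bA\le\pi^{-n}\det\bA$. The bound on the relative entropy now gives
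\[
h(\by|Q)+n\log(\pi e)\ge n\log\pi-\E\ld\bA-1,
\]
which implies \eqref{eq:linA}.

Now fix $V$, and let $t=\|\by-\by_0\|_{\bR}^2/n$ and $\chi=\log(1+t)$. The form $\omega_\chi$ is the pullback of $\omega$ under an invertible affine map, which is an automorphism of $\C\mathbb P^n$. It is therefore also a K\"ahler form in the class of $\omega$. By Stokes' theorem, $\int(\omega_\psi+\omega_\chi)^n=2^n$. Thus
\[
f=2^{-n}n!\,\pi^{-n}\det(\psi''+\chi'')
\]
is a probability density on $\C^n$ determined by $V$. Differentiation gives
\[
\chi''=\frac{\bR}{n(1+t)}-\frac{\bR(\by-\by_0)(\by-\by_0)^H\bR}{n^2(1+t)^2}\succeq\frac{\bR}{n(1+t)^2}.
\]
Since $n!\ge(n/e)^n$, we obtain $f\ge(2\pi e)^{-n}(1+t)^{-2n}\det(\bA+\bR)$. By Gibbs' inequality, $h(\by|V)+n\log(\pi e)\le-\E\log f$. Finally $\E\log(1+t)\le\log6$ and $\log72<5$, which gives \eqref{eq:linB}. \hfill$\blacksquare$

In every application below, the conditional law is a finite Gaussian mixture further conditioned on a finite-valued message. The hypotheses of Theorem \ref{thm:lin} hold for such laws.

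\subsection{Preliminaries for the Converses}

Consider schemes that achieve $b$. By Markov's inequality, with probability at least $1/2$ over $\bX$ and the shared randomness, $\|\bX\|_F^2\le4PT$ and the conditional NMSE is at most $4K$ times the unconditional one. Fix such a realization. The scheme is now deterministic, and $\mathrm{NMSE}\le D$ for a sequence with
\[
D\to0,\qquad\log(1/D)=(d+o(1))\ell.
\]
Let $\by_i=\operatorname{vec}\bY_i\in\C^n$. Given $\cP$, these vectors are independent, and $\by_i\sim\mathcal{CN}(0,\Sig_i)$ with
\begin{equation}\label{eq:sigma}
\Sig_i=\bI+\bI_N\otimes\bX_{\Omega_i}\bX_{\Omega_i}^H,\qquad\E\tr\Sig_i\le n(1+4\rho).
\end{equation}

\begin{lemma}[Source Coding Bound]\label{lem:basic}
We have $I(\cP;W)\ge(\kappa-o(1))KNs\ell$ and $b\ge\kappa+d$.
\end{lemma}
\begin{IEEEproof}
Estimate $\Omega_i$ by the rows of $\hat\bH_i$ of norm greater than $D^{1/4}$. A row is misclassified only if its error has norm at least $D^{1/4}$, or if it is a nonzero row of $\bH_i$ of norm at most $2D^{1/4}$. The expected number of such rows is $O(s\sqrt D)$. By (F1), $\Ent(\Omega_i|W)=o(sL)$. Given $\Omega_1$, the set $\Omega_c$ takes at most $2^s$ values, so $\Ent(\cP|W)=o(sL)$. Since $\Ent(\cP)\ge(s_c+K(s-s_c))L$, the first claim follows. The Gaussian rate-distortion bound gives $\Ent(W|\cP)\ge KNs\log(1/D)$, and $KB\ge I(\cP;W)+\Ent(W|\cP)$.
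\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:all}}

\emph{Part (a).} If $(\tau-1)d\ge\kappa$, use only $(\tau'+o(1))s$ pilots, where $\tau'=1+\kappa/d\le\tau$. Apply Theorem \ref{thm:alg} with $q=1$ and $a_1=d+\epsilon$. The rate $\tau'a_1$ tends to $\kappa+d$ as $\epsilon\to0$.

Otherwise put $z_*=1-(\tau-1)d/\kappa\in(0,1]$. Take $m$ groups of weight $z_*/m$, followed by one group of weight $1-z_*$ if $d>0$. Set $a_g-a_{g+1}=(1+\epsilon)\kappa w_g/(\tau-z_g)$. Then \eqref{eq:cond} holds and the lowest level exceeds $d$. As $m\to\infty$ and $\epsilon\to0$,
\[
a_1\to d+\kappa\int_0^{z_*}\frac{dz}{\tau-z}=\frac\varphi\tau<1.
\]
Theorem \ref{thm:alg} gives $b^\star\le\varphi$.

\emph{Part (b).} By Lemma \ref{lem:basic}, we may assume $(\tau-1)d<\kappa$. All users have the same support $\Omega$ and the same covariance $\Sig$. We shall define a decreasing sequence of noise covariances adapted to the pilots, and show that the feedback becomes less informative about $\Omega$ at each finer level.

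\emph{1) Noise levels.} For $0<\lambda<1$ and $\Gam\succ0$, let
\[
F_\lambda(\Gam,\Sig)=\ld(\bI+\Sig\Gam^{-1})+\lambda\ld\Gam.
\]
Since $\Sig\succeq\bI$, this is at least $\ld(\bI+\Gam)-(1-\lambda)\ld\Gam$. Hence $F_\lambda\ge0$, and $F_\lambda\to\infty$ when an eigenvalue of $\Gam$ tends to $0$ or $\infty$.

\begin{lemma}\label{lem:gamma}
For any distribution of $\Omega$, the function $\E F_\lambda(\cdot,\Sig)$ has a unique minimizer $\Gam(\lambda)$. It has the form $\bI_N\otimes\Gam^\circ$, and
\[
\E\tr\big[\Sig(\Gam(\lambda)+\Sig)^{-1}\big]=\lambda n,\qquad
\Gam(\lambda')\preceq\frac{1-\lambda'}{1-\lambda}\Gam(\lambda)\quad\text{for }\lambda\le\lambda'.
\]
\end{lemma}
\begin{IEEEproof}
A minimizer exists and satisfies
\begin{equation}\label{eq:fixed}
\E(\Gam+\Sig)^{-1}=(1-\lambda)\Gam^{-1},
\end{equation}
which gives the trace identity. Let $\Gam$ and $\Gam'$ solve \eqref{eq:fixed} for $\lambda\le\lambda'$ respectively, and let $t$ be minimal with $\Gam'\preceq t\Gam$. If $t>1$, then $\Gam'+\Sig\prec t(\Gam+\Sig)$. Inverting and taking expectations gives $\Gam'\prec t\frac{1-\lambda'}{1-\lambda}\Gam$, which contradicts minimality. So $\Gam'\preceq\Gam$, and one more use of \eqref{eq:fixed} gives the stated inequality. Taking $\lambda=\lambda'$ shows that \eqref{eq:fixed} has only one solution. If $\Gam^\circ$ is the solution for $N=1$, then $\bI_N\otimes\Gam^\circ$ is a solution for general $N$.
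\end{IEEEproof}

By uniqueness, $\Gam(\lambda)$ depends continuously on the distribution of $\Omega$, which ranges over a compact simplex. This ensures the measurability and integrability needed below. From now on, set
\[
q=\lceil K^{1/3}\rceil,\qquad\lambda_k=\frac kq\cdot\frac{z_*}{\tau},\quad k=0,\dots,q.
\]

\emph{2) Side information.} A user's observation may change the best choice of $\Gam$. To prevent this, we reveal the observations of a few fictitious users. Let $J_m$ consist of $m$ further copies of $\by_1$, independent of each other and of all actual observations given $\Omega$. Define
\[
\Phi_{k,m}=\E\min_{\Gam}\E[F_{\lambda_k}(\Gam,\Sig)\mid J_m],\qquad k=1,\dots,q.
\]
This is nonnegative and nonincreasing in $m$. Taking $\Gam=\bI$ and using \eqref{eq:sigma} shows that it is at most $n\log(2+4\rho)$. Hence there is an integer $0\le m\le K^{2/3}$ for which the numbers $\gamma_k=(\Phi_{k,m}-\Phi_{k,m+1})/(Ns\ell)\ge0$ satisfy
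\begin{equation}\label{eq:gammas}
\sum_{k=1}^q\gamma_k\le2\tau K^{-1/3}+o(1).
\end{equation}
Put $J=J_m$. By \eqref{eq:sigma},
\begin{equation}\label{eq:pin}
I(\Omega;J)\le mn\log(1+4\rho)\le(\tau K^{-1/3}+o(1))KNs\ell.
\end{equation}
Let $\Gam_k$ be the matrix $\Gam(\lambda_k)$ for the conditional distribution of $\Omega$ given $J$.

Suppose that $\bA\succ0$ is conditionally independent of $\Omega$ given $(J,\by_i)$, and let $\delta>0$. The triple $(\Omega,J,\by_i)$ has the same law as $(\Omega,J_{m+1})$. So the expectation of $F_{\lambda_k}$ at the matrix $\delta^{-1}(\bA+\Gam_k^{-1})^{-1}$ is at least $\Phi_{k,m+1}$, while at $\Gam_k$ it equals $\Phi_{k,m}$. Subtracting gives
\begin{multline}\label{eq:key}
\E\ld\big(\bI+\delta\Sig(\bA+\Gam_k^{-1})\big)-\E\ld(\bI+\Sig\Gam_k^{-1})\\
\ge\lambda_k\E\ld(\bI+\Gam_k\bA)-\lambda_kn\log(1/\delta)-\gamma_kNs\ell.
\end{multline}

Given $J$, form $\by_i^q$ by adding $\mathcal{CN}(0,\Gam_q)$ noise to $\by_i$. For $1\le k<q$, form $\by_i^k$ by adding $\mathcal{CN}(0,\Gam_k-\Gam_{k+1})$ noise to $\by_i^{k+1}$. Given $J$, all added noises are independent of each other and of everything else. Let $\by_i^0$ be constant, and write $\by^k=(\by_1^k,\dots,\by_K^k)$. Define
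\[
u_k=\frac{\sum_i\Ent(W_i|\by_i^k,J)}{KNs\ell},\qquad
r_k=\frac{\sum_i\Ent(W_i|\by_i^k,J,\Omega)}{KNs\ell},\qquad
x_k=u_k-r_k.
\]
Thus $u_k$ is the feedback that describes detail finer than level $k$, and $x_k$ is the part of it that concerns the support.

\emph{3) Three inequalities.} The first says that level $k$ locates at most about $\lambda_kT$ directions.

\begin{lemma}\label{lem:sketch}
For $0\le k\le q$, we have $x_k\ge\kappa(1-\lambda_k\tau)-\tau K^{-1/3}-o(1)$.
\end{lemma}
\begin{IEEEproof}
The users are independent given $(\Omega,J)$, so
\[
KNs\ell\,x_k\ge I(\Omega;W|\by^k,J)\ge I(\Omega;W)-I(\Omega;J)-I(\Omega;\by^k|J).
\]
By Lemma \ref{lem:basic} and \eqref{eq:pin}, it suffices to prove $I(\Omega;\by^k|J)\le\lambda_kTL+o(s\ell)$ for $k\ge1$.

Write $\Gam_k=\bI_N\otimes\Gam^\circ$, and let $\bv_j$ be column $j$ of $(\bI+\Gam^\circ)^{-1/2}\bX$. Put $\bC_{\cB}=\bI+\sum_{j\in\cB}\bv_j\bv_j^H$. Choose $\cB\subseteq\Omega$, as a function of $(\Omega,J)$, to maximize $\ell^{-|\cB|}\det\bC_{\cB}$. Adding or deleting one element shows that
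\[
\bv_j^H\bC_{\cB}^{-1}\bv_j\le\ell\quad(j\in\Omega\setminus\cB),\qquad
\bv_j^H\bC_{\cB}^{-1}\bv_j\ge1-1/\ell\quad(j\in\cB).
\]
The second inequality gives
\[
(1-1/\ell)|\cB|\le\tr(\bI-\bC_{\cB}^{-1})\le\tr(\bI-\bC_\Omega^{-1})\le N^{-1}\tr\big[\Sig(\Gam_k+\Sig)^{-1}\big].
\]
By Lemma \ref{lem:gamma} and (F1), $\Ent(\cB)\le\lambda_kTL+o(s\ell)$.

The first inequality gives $\tr(\bC_{\cB}^{-1}\bC_\Omega)\le T+\ell s$. Also $\bC_{\cB}\preceq\bC_\Omega$. Hence the relative entropy of $\mathcal{CN}(0,\bC_\Omega)$ with respect to $\mathcal{CN}(0,\ell\bC_{\cB})$ is at most $T\log\ell+s$. After multiplication by $(\bI+\Gam^\circ)^{-1/2}$, the $KN$ per-antenna blocks of $\by^k$ are i.i.d.\ $\mathcal{CN}(0,\bC_\Omega)$ given $(\Omega,J)$. Therefore
\[
I(\Omega;\by^k|J)\le\Ent(\cB)+I(\Omega;\by^k|J,\cB)\le\Ent(\cB)+KN(T\log\ell+s),
\]
as required.
\end{IEEEproof}

The second inequality says that a fraction $\lambda_k$ of the feedback between two consecutive levels does not concern the support.

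\begin{lemma}\label{lem:layer}
With $\gamma_0=0$, we have $r_k-r_{k+1}\ge\lambda_k(u_k-u_{k+1})-\gamma_k-o(1)$ for $0\le k<q$.
\end{lemma}
\begin{IEEEproof}
For $k=0$ this is $r_0\ge r_1$. Let $k\ge1$. By the Markov structure of the added noises, user $i$ contributes to the two differences, before normalization,
\[
I_1=I(W_i;\by_i^{k+1}|\by_i^k,J)\quad\text{and}\quad I_2=I(W_i;\by_i^{k+1}|\by_i^k,J,\Omega),
\]
where $I_1$ belongs to $u_k-u_{k+1}$. Apply Theorem \ref{thm:lin} to $\by_i^{k+1}$ with $Q=(W_i,\by_i^k,J)$. The resulting $\bA$ is conditionally independent of $\Omega$ given $(J,\by_i)$. We have $h(\by_i^{k+1}|\by_i^k,J)\le h(\by_i^k-\by_i^{k+1}|J)\le\E\ld\Gam_k$, so \eqref{eq:linA} gives
\begin{equation}\label{eq:I1}
I_1\le\E\ld(\bI+\Gam_k\bA)+2n.
\end{equation}
Given $(\by_i^k,J,\Omega)$, the vector $\by_i^{k+1}$ is Gaussian with inverse covariance
\[
\bR=(\Gam_k-\Gam_{k+1})^{-1}+(\Sig+\Gam_{k+1})^{-1}\preceq\lambda_1^{-1}\bR_0,\qquad\bR_0=\Gam_k^{-1}+\Sig^{-1}.
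\]
Here we used $\Gam_k-\Gam_{k+1}\succeq\lambda_1\Gam_k$, from Lemma \ref{lem:gamma}. Apply \eqref{eq:linB} with $V=(Q,\Omega)$ and with $\by_0$ the mean of this Gaussian. Since $\lambda_1$ is a positive constant,
\[
I_2\ge\E\ld(\bI+\bR^{-1}\bA)-5n\ge\E\ld(\bI+\bR_0^{-1}\bA)-O(n).
\]
The last expectation is the left side of \eqref{eq:key} with $\delta=1$. With \eqref{eq:I1}, this gives $I_2\ge\lambda_kI_1-\gamma_kNs\ell-O(n)$. Now sum over $i$.
\end{IEEEproof}

The third inequality accounts for the required accuracy.

\begin{lemma}\label{lem:last}
We have $r_q\ge\lambda_qu_q+d(1-\lambda_q\tau)-\gamma_q-o(1)$.
\end{lemma}
\begin{IEEEproof}
Write $\Gam=\Gam_q$, and apply Theorem \ref{thm:lin} to $\by_i$ with $Q=(W_i,\by_i^q,J)$. Again $\bA$ is conditionally independent of $\Omega$ given $(J,\by_i)$. Since $W_i$ is a function of $\by_i$, the argument for \eqref{eq:I1} gives
\begin{equation}\label{eq:Uq}
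\Ent(W_i|\by_i^q,J)\le\E\ld(\bI+\Gam\bA)+2n.
\end{equation}
Let $V=(Q,\Omega,W)$, $\Sig_D=\bI+D(\Sig-\bI)$ and $\hat\by=\operatorname{vec}(\bX_\Omega\hat\bH_i^\Omega)$. We have $\bX_\Omega^H(\bI+D\bX_\Omega\bX_\Omega^H)^{-1}\bX_\Omega\preceq D^{-1}\bI$. The bound on the NMSE therefore gives
\[
\E\Big[\|\by_i-\hat\by\|^2_{\Sig_D^{-1}}+\|\by_i-\by_i^q\|^2_{\Gam^{-1}}\Big]\le(2Ns+2n)+n\le5n.
\]
Completing the square shows that \eqref{eq:linB} applies with $\bR=\Gam^{-1}+\Sig_D^{-1}$. The other messages are independent of $(\by_i,\by_i^q)$ given $(J,\Omega)$. Hence
\begin{align*}
\Ent(W_i|\by_i^q,J,\Omega)&=h(\by_i|\by_i^q,J,\Omega)-h(\by_i|V)\\
&\ge\E\ld(\bA+\Gam^{-1}+\Sig_D^{-1})-\E\ld(\Gam^{-1}+\Sig^{-1})-5n\\
&=\E\ld\big(\bI+\Sig_D(\bA+\Gam^{-1})\big)-\E\ld(\bI+\Sig\Gam^{-1})+\E\log\frac{\det\Sig}{\det\Sig_D}-5n.
\end{align*}
Since $\Sig_D\succeq D\Sig$, the first two terms are bounded below by \eqref{eq:key} with $\delta=D$.

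For the third term, let $\sigma_1,\dots,\sigma_s$ be the eigenvalues of $\bX_\Omega^H\bX_\Omega$. The minimum mean squared error for $\bH_i$, given $\Omega$ and all observations, is $N\,\E\sum_j(1+\sigma_j)^{-1}$. It is at most $DNs$. Therefore
\[
Ns\log\frac1D-\E\log\frac{\det\Sig}{\det\Sig_D}
=N\,\E\sum_{j=1}^s\log\Big(1+\frac{1-D}{D(1+\sigma_j)}\Big)\le Ns.
\]
Together with \eqref{eq:Uq}, these bounds yield
\[
\Ent(W_i|\by_i^q,J,\Omega)\ge\lambda_q\Ent(W_i|\by_i^q,J)+(Ns-\lambda_qn)\log\frac1D-\gamma_qNs\ell-O(n).
\]
Now sum over $i$.
\end{IEEEproof}

\emph{4) Summation.} Let $p_k=1/(1-\lambda_k)$. Up to $o(1)$, Lemmas \ref{lem:layer} and \ref{lem:last} say that
\[
u_k-u_{k+1}\ge p_k(x_k-x_{k+1}-\gamma_k),\qquad u_q\ge p_q\big(x_q+d(1-z_*)-\gamma_q\big).
\]
Adding these inequalities and using \eqref{eq:gammas} gives
\[
b+o(1)\ge u_0\ge\sum_{k<q}p_k(x_k-x_{k+1})+p_qx_q+p_qd(1-z_*)-2\tau p_qK^{-1/3}-o(1).
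\]
The coefficients of $x_0,\dots,x_q$ are $1,p_1-p_0,\dots,p_q-p_{q-1}$. They are nonnegative and sum to $p_q$. We may thus substitute Lemma \ref{lem:sketch}, which gives
\[
b\ge\kappa\tau\lambda_1\sum_{k<q}p_k+p_q(\kappa+d)(1-z_*)-3\tau p_qK^{-1/3}.
\]
Comparison with $\int_0^{\lambda_q}(1-\lambda)^{-1}d\lambda$ gives $\lambda_1\sum_{k<q}p_k\ge\log p_q-\lambda_1p_q$. Also $\tau\lambda_1\le K^{-1/3}$, and
\[
p_q=\frac{\tau\kappa}{(\tau-1)(\kappa+d)}\le\frac{\tau}{\tau-1},\qquad p_q(\kappa+d)(1-z_*)=\tau d.
\]
This proves \eqref{eq:lower}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:gauss}}

\emph{1) Achievability.} A user can multiply its observation by $\rho^{(a_1-1)/2}$. This produces the pilots of Algorithm 1 with $q=1$ and with smaller noise, which the proof of Theorem \ref{thm:alg} permits. Let $\tau-1>\kappa$. If $(\tau-1)d\ge\kappa$, discarding pilots as in Appendix D attains $\kappa+d$. Otherwise take $a_1=\kappa/(\tau-1)+\epsilon$, which attains $\kappa\tau/(\tau-1)$ as $\epsilon\to0$.

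If $\tau-1>\kappa/\theta=1/(N\alpha)$, each user can run Algorithm 1 alone, with $K=q=a_1=1$. By Appendix A, w.o.p.\ it obtains an $s$-set $\hat\Omega_i$ with $|\Omega_i\setminus\hat\Omega_i|<\eta s$, and an estimate supported there with normalized squared error at most $\rho^{-d-\epsilon}$. It sends the $s$ rows in index order, rounded with step $\rho^{-(d+\epsilon)/2}$, in $(d+\epsilon+o(1))Ns\ell$ nats. It also sends an independent random hash of $\hat\Omega_i$ of length $(\theta+\epsilon)sL$, as in Slepian--Wolf coding \cite{SW}.

The BS searches the $K$-tuples of $s$-sets that differ from the supports of some profile in fewer than $\eta s$ elements each. By (F1), there are at most $e^{(K\theta+O(\eta))sL}$ of them. If the entries outside $U\ne[K]$ are given, then $\Omega_c$ has $e^{O(\eta)sL}$ possibilities, so there are at most $e^{(|U|(1-c)+O(\eta))sL}$ completions. A tuple that is wrong exactly on $U$ matches the hashes with probability $e^{-|U|(\theta+\epsilon)sL}$. For small $\eta$, the BS thus finds all $\hat\Omega_i$ w.o.p. Letting $\epsilon\to0$ gives the rate $\kappa+d$.

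\emph{2) Very short pilots.} There is a constant $c_0>0$ such that the event
\begin{equation}\label{eq:smin}
\bX_{\Omega_i}^H\bX_{\Omega_i}\succeq c_0\rho\,\bI
\end{equation}
has probability tending to one. Indeed, the smallest singular value of a $T\times s$ standard Gaussian matrix, divided by $\sqrt s$, tends to $\sqrt\tau-1$ in probability \cite{BS}. Hence
\[
I(\cP;W|\bX)\le\sum_i\big[h(\by_i|\bX)-h(\by_i|\bX,\Omega_i)\big]\le(\tau-1+o(1))KNs\ell.
\]
Lemma \ref{lem:basic}, whose proof also applies conditionally on a random $\bX$ and on the shared randomness, then excludes $\tau-1<\kappa$. It also gives $b^\star_{\rm G}\ge\kappa+d$. It remains to prove $b^\star_{\rm G}\ge\kappa\tau/(\tau-1)$ when
\[
\beta=N\alpha(\tau-1)<1.
\]

\emph{3) One user does not know the signal subspace.} Fix a user and drop its index. Let $\bP_\Lambda$ project onto the column span of $\bX_\Lambda$. In the next lemma, $\bX$ is random.

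\begin{lemma}\label{lem:iso}
If $\beta<1$, then $\E\big\|\E[\bP_\Omega|\bX,\bY]-\frac sT\bI\big\|_F^2=o(s)$.
\end{lemma}
\begin{IEEEproof}
Draw $\Omega'$ from the posterior of $\Omega$, independently given $(\bX,\bY)$. Then $(\bX,\bY,\Omega')$ has the same law as $(\bX,\bY,\Omega)$. The quantity to be bounded equals $\E\tr(\bP_\Omega\bP_{\Omega'})-s^2/T$. We first show that $\E|\Omega\cap\Omega'|=o(s)$.

Fix $0<\eta<(1-\beta)/2$. Call an $s$-set $\Lambda$ \emph{plausible} if $\|(\bI-\bP_\Lambda)\bY\|_F^2\le2n$ and its posterior probability is at most $e^{-(1-\beta-\eta/4)sL}$. We claim that $\Omega$, and hence $\Omega'$, is plausible with probability $1-o(1)$. The first condition follows from $\|\bZ\|_F^2\le2n$. For the second, note that with probability $1-o(1)$, $\bY$ lies in the ball $\|\bY\|_F^2\le n\rho\ell$. This ball has volume at most $(\pi e\rho\ell)^n$, so the density satisfies $p(\bY|\bX)\ge e^{-s}(\pi e\rho\ell)^{-n}$ with probability $1-o(1)$. On the event \eqref{eq:smin}, $p(\bY|\bX,\Omega)\le(c_0\rho)^{-Ns}$. The prior probability of $\Omega$ is at most $e^{-sL}$. Bayes' rule proves the claim.

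Next condition on a channel that satisfies Lemma \ref{lem:gains}. Suppose $|\Omega\setminus\Lambda|\ge\eta s$. Using the randomness of the columns in $\Omega\setminus\Lambda$, (F2) shows that $\Lambda$ is plausible with probability at most $(O(1)/\rho)^{N(T-s)}=e^{-(\beta+o(1))sL}$. By (F1), at most $e^{(1-\eta)sL+O(s)}$ sets have $|\Lambda\cap\Omega|\ge\eta s$, and at most $e^{\eta sL+O(s)}$ have $|\Omega\setminus\Lambda|<\eta s$. By Markov's inequality, with probability $1-o(1)$ at most $e^{(1-\beta-\eta/2)sL}$ plausible sets have $|\Lambda\cap\Omega|\ge\eta s$. Their total posterior probability is at most $e^{-\eta sL/4}$. Thus $\Pr(|\Omega\cap\Omega'|\ge\eta s)\to0$ for every small $\eta$.

Finally, for disjoint sets $\Lambda,\Lambda'$ of size at most $s$, the projections $\bP_\Lambda$ and $\bP_{\Lambda'}$ are independent and uniformly oriented. So $\tr(\bP_\Lambda\bP_{\Lambda'})$ has mean at most $s^2/T$. It is a $2\sqrt T$-Lipschitz function of a Haar unitary matrix in the Frobenius norm. A $1$-Lipschitz function on the $T\times T$ unitary group exceeds its mean by $t$ with probability at most $e^{-c_1Tt^2}$, for an absolute constant $c_1>0$ \cite{MM}. A deviation of $\epsilon s$ therefore has probability at most $e^{-c_1\epsilon^2s^2/4}$. There are $e^{O(sL)}$ pairs and $L=o(s)$, so with probability $1-o(1)$ no pair has such a deviation. Then
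\[
\tr(\bP_\Omega\bP_{\Omega'})\le\tr(\bP_\Omega\bP_{\Omega'\setminus\Omega})+|\Omega\cap\Omega'|\le\frac{s^2}{T}+\epsilon s+|\Omega\cap\Omega'|.
\]
The trace is always at most $s$, and $\epsilon$ is arbitrary, so the lemma follows.
\end{IEEEproof}

\emph{4) The cost of not knowing it.} Let $\lambda=s/T$ and $\rho'=c_0\rho$. Put $\bP=\bI_N\otimes\bP_\Omega$ on the event \eqref{eq:smin}, and $\bP=0$ otherwise. Then $\Sig\succeq\bI+\rho'\bP$. By Lemma \ref{lem:iso} and Markov's inequality, the realization of $\bX$ in Appendix C can be chosen so that also
\begin{equation}\label{eq:iso}
\E\big\|\E[\bP|\by]-\lambda\bI\big\|_F^2=o(n).
\end{equation}
Apply Theorem \ref{thm:lin} to $\by=\by_i$ with $Q=W_i$, $V=(W_i,\Omega)$, $\by_0=0$ and $\bR=\Sig^{-1}$. With \eqref{eq:sigma}, this gives
\[
\Ent(W_i)\le\E\ld\big(\bI+(1+\rho')\bA\big)+O(n),\qquad
\Ent(W_i|\Omega)\ge\E\ld(\bI+\Sig\bA)-5n.
\]
Let $\bar\bA=\bA(\bI+\bA)^{-1}$ and $\boldsymbol\Psi=\log(\bI+\rho'\bar\bA)$. Then
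\[
\ld(\bI+\Sig\bA)\ge\ld(\bI+\bA)+\ld(\bI+\rho'\bP\bar\bA\bP)\ge\ld(\bI+\bA)+\tr(\bP\boldsymbol\Psi).
\]
The last step is Jensen's inequality, applied in an orthonormal eigenbasis of $\bP\bar\bA\bP$ on the range of $\bP$. The matrix $\boldsymbol\Psi$ is a function of $\by$, and $\|\boldsymbol\Psi\|_F\le\sqrt n\log(1+\rho')$. By \eqref{eq:iso}, $\E\tr(\bP\boldsymbol\Psi)=\lambda\E\tr\boldsymbol\Psi+o(s\ell)$. Moreover, $\ld(\bI+\bA)\ge0$ and
\[
\ld(\bI+\bA)+\tr\boldsymbol\Psi=\ld\big(\bI+(1+\rho')\bA\big).
\]
Hence $\Ent(W_i|\Omega_i)\ge\lambda\Ent(W_i)-o(s\ell)$ for every user. The messages are independent given $\cP$, so
\[
I(\cP;W)\le\sum_i\big[\Ent(W_i)-\Ent(W_i|\Omega_i)\big]\le\Big(1-\frac sT\Big)KB+o(s\ell).
\]
Lemma \ref{lem:basic} now gives $b\ge\kappa\tau/(\tau-1)$. \hfill$\blacksquare$

\end{document}
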